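# Moment limits of generalized gradient flows: convergence modulo holonomy and two counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirai's generalized gradient flow minimizes a unitarily invariant convex function over the entanglement polytope of a tensor. His moment-limit theorem says that the marginal spectra accumulate only at minimizers. We study how far this can be strengthened. For every $C^1$ objective, we prove that the normalized tensor converges modulo local unitaries. For $C^2$ objectives, this convergence is locally uniform among tensors with the same optimal value.

Two examples show that the local unitaries cannot be removed from these statements. The first is a strictly convex $C^\infty$ objective on $5\times6\times6$ tensors. Its flow takes tensors arbitrarily close to a minimizer arbitrarily many times around a circle of minimizers, so the Duistermaat–Lerman retraction theorem fails for it. The second is a convex $C^\infty$ objective and an initial point for which Hirai's curve $x(t)^{1/2}\cdot v$ has no projective limit. On the positive side, Hölder growth at a unique minimizer forces flow lines to have finite length.

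MSC classifications: 53D20, 90C25, 37C75

## 1 Introduction

Let $G$ be a product of general linear groups acting on tensors, $K$ its subgroup of local unitaries, and $\mu$ the moment map. The gradient flow $y(t)$ of $\|\mu\|^2$ from a tensor $v$ satisfies

$$
y(\infty):=\lim_{t\to\infty}y(t)\ \text{ exists},\qquad \|\mu(y(\infty))\|=\inf_{g\in G}\|\mu(g\cdot v)\|. \tag{1.1}
$$

This is the *moment-limit theorem*; see [9, Theorem 6.4]. Moreover, the flow extends continuously to $t=\infty$ on each stratum and retracts the stratum onto its critical set. This is Duistermaat's theorem, written up by Lerman [14]; see also Neeman [15]. The convergence and the retraction both rest on a Łojasiewicz inequality.

Building on work with Sakabe [11], Hirai [10] replaced the norm by an arbitrary $K$-invariant convex function $S$. The group $K$ enters through the holonomy of the manifold of positive definite matrices, on which his *$S$-gradient flow* $x(t)$ runs. His *$S$-moment-limit theorem* [10, Theorem 4.6] states that every accumulation point of $\operatorname{spec}\mu(x(t)^{1/2}\cdot v)$ minimizes $S$ over the entanglement polytope. Doğan, Sakabe and Walter [8] identified the flow as a mirror flow and obtained $O(1/t)$ rates for its objective value and for a discretization. Critical points of $S\circ\mu$ were studied by Lee, Sturm and Wang [13].

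Convergence of the objective value is much weaker than (1.1). This raises three questions.

1. Does convexity alone make the spectrum, or the tensor, converge?
2. Does the flow still define a retraction?
3. If not, what is the obstruction?

We show that both classical statements survive *modulo $K$* (Theorem 3.3). Convergence needs a $C^1$ objective and the retraction a $C^2$ objective. Neither needs a unique minimizer or a Łojasiewicz inequality. The proof also gives convergence modulo $K$ of the iterates of Hirai's subgradient method, for nonsmooth objectives and the usual diminishing step sizes (Theorem 3.4).

The main result is that passing to the quotient is necessary. Theorem 4.2 gives a strictly convex $C^\infty$ objective with a minimizer that is not Lyapunov stable, even among tensors with the same optimal value. Hence no continuous limit map exists. This cannot happen for the Euclidean gradient flow of a convex function, along which the distance to each minimizer is nonincreasing.

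The obstruction is a geometric phase. Our tensor contains a frame tangent to the 2-sphere, and the flow approximately parallel transports it, as with Foucault's pendulum. One further, extremely small entry serves as a clock. It lets a single convex objective drive the frame around as many small loops as we wish.

Theorem 4.5 gives a second example, in which $x(t)^{1/2}\cdot v$ fails to converge along a single flow line. Proposition 3.5 shows that a growth condition, weaker than strong convexity, excludes the first phenomenon. We do not decide whether each individual gradient curve $y(t)$ converges (Conjecture 4.6).

Several ingredients have precedents. Relative entropy is the standard tool for proving convergence in the commutative case [2, 7]. Our potential is a variant of the shifted Kempf–Ness functions of [6, 8]. Unstable minima of smooth nonconvex functions are discussed in [1]. Bolte and Pauwels [5] build counterexamples from nested convex sets, including a nonconvergent mirror descent. Their mirror map is constructed for the purpose, whereas ours is fixed by a tensor. The phase is of the kind found by Wilczek and Zee [16].

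Section 2 fixes notation, Section 3 proves the convergence theorems, and Section 4 constructs the examples.

## 2 Preliminaries

### 2.1 Tensors and the moment map

Let $\mathcal V=\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_d}$, $G=\prod_i GL_{n_i}(\mathbb C)$ and $K=\prod_i U_{n_i}$. Let $\mathcal H$ be the space of tuples $Z=(Z_1,\dots,Z_d)$ of Hermitian matrices, with $\langle Y,Z\rangle=\sum_i\operatorname{Tr}Y_iZ_i$. Put
$$\pi(Z)=\sum_i I\otimes\cdots\otimes Z_i\otimes\cdots\otimes I,$$
and write $[v]=v/\|v\|$. The moment map is defined by
$$\langle Z,\mu(v)\rangle=\langle [v],\pi(Z)[v]\rangle .$$
The closure $\Delta(v)$ of $\{\operatorname{spec}\mu(g\cdot v):g\in G\}$ is a convex polytope [12], the *entanglement polytope*. Spectra are listed in nonincreasing order.

For a unit tensor $y$, let $\operatorname{Var}_y(Z)=\|(\pi(Z)-\langle Z,\mu(y)\rangle)y\|^2$. Let $P_y$ be the probability distribution $P_y(\omega)=|y_\omega|^2$ on multi-indices. If $A\in\mathcal H$ is diagonal, then $\pi(A)$ is a function of $\omega$. Its mean under $P_y$ is $\langle A,\mu(y)\rangle$, and its variance is $\operatorname{Var}_y(A)$.

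### 2.2 Invariant convex functions

An *objective* is a $K$-invariant convex function $F:\mathcal H\to\mathbb R$. *Smooth* means $C^\infty$. We abbreviate $F(\operatorname{diag}p)$ to $F(p)$ and $F(\mu(y))$ to $F(y)$. For a tuple $p$ of nonincreasing probability vectors, set
$$\sigma_p(Z):=\max_{k\in K}\langle Z,k(\operatorname{diag}p)k^\dagger\rangle=\langle p,\operatorname{spec}Z\rangle .$$
The subgradient inequality at a maximizing $k$ gives

$$F(Y)-F(p)\le\langle Z,Y\rangle-\sigma_p(Z)\qquad(Z\in\partial F(Y)). \tag{2.1}$$

If $\psi_i:\mathbb R\to\mathbb R$ are smooth and convex, the *trace function* $\sum_i\operatorname{Tr}\psi_i(Y_i)$ is a smooth objective with gradient $(\psi_i'(Y_i))_i$. It is strictly convex if all $\psi_i$ are. See [3] for background on matrix analysis.

### 2.3 The flow and its two curves of tensors

Let $F$ be a $C^1$ objective and $v\neq0$. The *$F$-flow* is

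$$\dot g=V_F(g):=-\tfrac12\nabla F(\mu(g\cdot v))\,g\qquad(g\in G). \tag{2.2}$$

Solutions exist for all $t\ge0$, since $\nabla F$ is bounded on the image of $\mu$.

For $F=S^2/2$, the curve $x=g^\dagger g$ is Hirai's $S$-gradient flow of $\log\langle v,x\cdot v\rangle$. If $F\ge0$, the $F$-flow is also his flow for $S=1+F$, after a change of time with rate bounded above and below. So our theorems and examples all apply in his setting.

The *flow line* $y(t)=[g(t)\cdot v]$ is, up to a constant factor in time, the gradient curve of $F\circ\mu$ on the unit sphere. With $Z=\nabla F(\mu(y))$,

$$\dot y=-\tfrac12\big(\pi(Z)-\langle Z,\mu(y)\rangle\big)y,\qquad \frac{d}{dt}F(y)=-\operatorname{Var}_y(Z)=-4\|\dot y\|^2. \tag{2.3}$$

The curves $y(t)$ and $[x(t)^{1/2}\cdot v]$ differ by the unitary polar factor of $g(t)$. In particular, they agree modulo $K$.

## 3 Convergence modulo holonomy

For $g\in G$ and a unit tensor $y$, define
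$$\Psi_p(g,y):=\log\|g\cdot y\|^2+\sigma_p(-\log g^\dagger g).$$
Take a singular value decomposition $g=ke^{-A/2}u$, with $k,u\in K$ and $A$ diagonal, and put $y'=[e^{-A/2}u\cdot y]$. Let $w$ be a unit tensor with $\operatorname{spec}\mu(w)=p$. Since $\langle A,\mu(w)\rangle\le\sigma_p(A)$, the relative entropy satisfies

$$
\begin{aligned}
D(P_w\|P_{y'})&=D(P_w\|P_{u\cdot y})+\langle A,\mu(w)\rangle+\log\|g\cdot y\|^2\\
&\le D(P_w\|P_{u\cdot y})+\Psi_p(g,y).
\end{aligned}\tag{3.1}
$$

**Lemma 3.1.**

1. $\Psi_p(hg,y)\le\Psi_p(h,[g\cdot y])+\Psi_p(g,y)$.
2. If $p=\operatorname{spec}\mu(h\cdot y)$ for some $h\in G$, then $\Psi_p(\cdot,y)$ is bounded below.

*Proof.* (1) With $p^{(i)}_{n_i+1}=0$, we have
$$\sigma_p(-\log g^\dagger g)=2\sum_{i,j}\big(p^{(i)}_j-p^{(i)}_{j+1}\big)\log\|\wedge^jg_i^{-1}\|_{\rm op}.$$
The coefficients are nonnegative, and the operator norm is submultiplicative.

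(2) Put $y_1=[h\cdot y]$. Applying (3.1) to $y_1$ with $w=u\cdot y_1$ gives $\Psi_p(\cdot,y_1)\ge0$. By (1),
$$\Psi_p(g,y)\ge\Psi_p(gh^{-1},y_1)-\Psi_p(h^{-1},y_1)\ge-\Psi_p(h^{-1},y_1).\qquad\square$$

The next lemma takes the place of the Łojasiewicz inequality. It involves no objective.

**Lemma 3.2 (Orbital stability).** Let $w$ be a unit tensor and $p=\operatorname{spec}\mu(w)$. For each $\varepsilon>0$ there is $\eta>0$ such that, for all unit $y$ and all $g\in G$,
$$\operatorname{dist}(y,Kw)\le\eta\ \text{ and }\ \Psi_p(g,y)\le\eta\quad\Longrightarrow\quad\operatorname{dist}([g\cdot y],Kw)\le\varepsilon .$$

*Proof.* Suppose that $y_l$ and $g_l=k_le^{-A_l/2}u_l$ violate the implication for $\eta=1/l$. Along a subsequence, $u_l\cdot y_l\to w'\in Kw$. Then $D(P_{w'}\|P_{u_l\cdot y_l})\to0$.

Put $y_l'=[e^{-A_l/2}u_l\cdot y_l]$. By (3.1), $D(P_{w'}\|P_{y_l'})\to0$, so $P_{y'_l}\to P_{w'}$. The entries of $y_l'$ have the same phases as those of $u_l\cdot y_l$. Hence $y_l'\to w'$. Thus $[g_l\cdot y_l]=k_l\cdot y_l'$ approaches $Kw$, a contradiction. $\square$

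**Theorem 3.3 (Moment-limit theorem modulo $K$).**

1. Let $F$ be a $C^1$ objective. For each flow line $y(t)$ in $G\cdot v$, there is a unit tensor $w$ with $\operatorname{dist}(y(t),Kw)\to0$. The spectrum of $\mu(y(t))$ converges to a minimizer of $F$ over $\Delta(v)$.
2. Let $F$ be $C^2$, and let $X_c$ be the set of unit tensors $y$ with $\min_{\Delta(y)}F=c$. The flow extends to a continuous map $[0,\infty]\times X_c\to X_c/K$. It induces a strong deformation retraction of $X_c/K$ onto $\{y\in X_c:F(y)=c\}/K$.

*Proof.* (1) With $Z=\nabla F(\mu(y(t)))$, as $h\downarrow0$ we have
$$\Psi_p(g(t+h)g(t)^{-1},y(t))=-h\big(\langle Z,\mu(y(t))\rangle-\sigma_p(Z)\big)+o(h).$$
Since $\Psi_p$ is locally Lipschitz, Lemma 3.1(1) and (2.1) yield

$$\Psi_p(g(t)g(s)^{-1},y(s))\le-\int_s^t\big(F(y(\tau))-F(p)\big)\,d\tau\qquad(s\le t). \tag{3.2}$$

By Lemma 3.1(2), the nonincreasing function $F(y(t))$ has limit at most $F(p)$ for a dense set of $p\in\Delta(v)$. So it tends to $\min_{\Delta(v)}F$, as in [8, 10].

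Let $w$ be an accumulation point of $y(t)$ and take $p=\operatorname{spec}\mu(w)$. The right side of (3.2) is then nonpositive. Given $\varepsilon$, take $\eta$ from Lemma 3.2 and choose $s$ with $\|y(s)-w\|<\eta$. Then $\operatorname{dist}(y(t),Kw)\le\varepsilon$ for all $t\ge s$.

(2) If $y(0)\in X_c$, then $w\in X_c$, because $p\in\Delta(w)\subseteq\Delta(y(0))$. Every flow line in $X_c$ starting close enough to $y(0)$ is also within $\eta$ of $w$ at time $s$. Its $F$-value never drops below $c=F(p)$. So it too stays within $\varepsilon$ of $Kw$ from then on. This proves continuity at $t=\infty$. Points of $X_c$ with $F=c$ are stationary by (2.3). $\square$

**The subgradient method.** The same argument gives a sufficient condition for convergence in [10, Question 3.21] in the case of tensors.

**Theorem 3.4.** Let $F$ be any objective, and let $\delta_i>0$ satisfy $\sum\delta_i=\infty$ and $\sum\delta_i^2<\infty$. Put $y_0=[v]$ and $y_{i+1}=[e^{-\delta_iZ_i/2}\cdot y_i]$, where $Z_i\in\partial F(\mu(y_i))$. Then $y_i$ converges modulo $K$, and the limiting spectrum minimizes $F$ over $\Delta(v)$.

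*Proof.* The $Z_i$ are bounded. Taylor's formula and (2.1) give
$$\Psi_p(e^{-\delta_iZ_i/2},y_i)\le-\delta_i(F(y_i)-F(p))+C\delta_i^2 .$$
Summing and using Lemma 3.1 shows $\liminf F(y_i)=\min_{\Delta(v)}F$. Choose an accumulation point $w$ with this value, and let $p=\operatorname{spec}\mu(w)$. The product $g$ of the steps from $y_s$ to $y_t$ satisfies $\Psi_p(g,y_s)\le C\sum_{i\ge s}\delta_i^2$. Apply Lemma 3.2 with $s$ large and $y_s$ close to $w$. $\square$

**A growth condition.** The hypothesis of the next result holds for strongly convex $F$, since $\Delta(v)$ is convex.

**Proposition 3.5.** Let $F$ be a $C^1$ objective. Suppose that $p\in\Delta(v)$ and $a,\gamma>0$ satisfy $F(q)-F(p)\ge\gamma\|q-p\|^a$ for all $q\in\Delta(v)$. Then there are $C,\beta,\varepsilon>0$ with the following property. Every flow line in $G\cdot v$ with $F(y(0))-F(p)\le\varepsilon$ has length at most $C(F(y(0))-F(p))^\beta$. In particular, all flow lines in $G\cdot v$ have finite length.

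*Proof.* Let $\kappa(r)$ be the infimum of the $\kappa\ge0$ such that
$$\langle Z,\mu(y)\rangle-\sigma_p(Z)\le\kappa\operatorname{Var}_y(Z)^{1/2}$$
for all $Z$ and all unit $y$ with $\|\operatorname{spec}\mu(y)-p\|\le r$.

We claim that $\kappa(r)\to0$ as $r\to0$. Consider any $y_l,Z_l$ with $\operatorname{spec}\mu(y_l)\to p$. After conjugating and passing to a subsequence, $Z_l$ is diagonal and $y_l\to w$ with $\operatorname{spec}\mu(w)=p$. For large $l$, Cauchy–Schwarz gives
$$
\langle Z_l,\mu(y_l)\rangle-\sigma_p(Z_l)\le\langle Z_l,\mu(y_l)-\mu(w)\rangle
\le\operatorname{Var}_{y_l}(Z_l)^{1/2}\Big(\sum_{P_{y_l}(\omega)>0}\frac{(P_{y_l}(\omega)-P_w(\omega))^2}{P_{y_l}(\omega)}\Big)^{1/2}.
$$
Each term of the last sum tends to zero, which proves the claim. The function $\kappa$ is semialgebraic, so $\kappa(r)\le r^b$ for some $b>0$ and all small $r$ [4, Section 2.6].

Put $e(t)=F(y(t))-F(p)$ and $\beta=b/a$. When $e$ is small, (2.1) and (2.3) give $e\le2(e/\gamma)^\beta\|\dot y\|$. Therefore, while $e>0$,
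$$-\frac{d}{dt}e^\beta=4\beta e^{\beta-1}\|\dot y\|^2\ge2\beta\gamma^\beta\|\dot y\|.$$
If $e$ reaches zero, the flow line is stationary afterwards. Integrating proves the bound. $\square$

## 4 The local unitaries cannot be removed

### 4.1 Switching from one flow to another

Fix $v$ and $g_0\in G$, and write $H(g)$ for $H(\mu(g\cdot v))$. Fix a smooth convex $\varphi:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$ and has $\varphi'>0$ on $(0,\infty)$. Let $H_i$ be smooth objectives and $\varepsilon_i>0$. Then $F=\sum_{i\le j}\varepsilon_i\varphi(H_i)$ is a smooth objective, and
$$V_F=\sum_{i\le j}\varepsilon_i\varphi'(H_i)V_{H_i}.$$

We say that $F$ *rests at* $g_*\in G$ if its flow from $g_0$ converges to $g_*$ and, at $g_*$,
$$H_i<0\ \ (i<j),\qquad H_j=0,\qquad V_{H_j}H_j<0 .$$
The empty sum rests at $g_0$.

Let $H$ be another smooth objective, and let $\gamma:[0,s]\to G$ be an integral curve of $V_H$ with $\gamma(0)=g_*$ and $s>0$. We call $\gamma$ *admissible* if:

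- **A1:** $V_HH<0$ along $\gamma$, and $H(\gamma(s))=0$.
- **A2:** $H_i<0$ on $\gamma((0,s])$ for all $i\le j$, and $V_HH_j<0$ at $g_*$.

Condition A2 is void for $j=0$.

**Lemma 4.1.** If $\gamma$ is admissible, then $F+\varepsilon\varphi(H)$ rests at a point $g_\varepsilon$ for all small $\varepsilon>0$, and $g_\varepsilon\to\gamma(s)$ as $\varepsilon\to0$. For small $\varepsilon$, its trajectory lies in any prescribed neighborhood of the union of $\gamma$ and the trajectory of $F$.

*Proof.* For $j=0$ the new flow is a reparametrization of $\gamma$. Let $j\ge1$. Choose $T$ so that the $F$-flow is very close to $g_*$ at time $T$. For small $\varepsilon$, the new flow $g(t)$ is close to the $F$-flow on $[0,T]$.

Near $g_*$ the new vector field is $\alpha V_{H_j}+\beta V_H$. Here $\alpha\ge0$, and $\beta$ is at least a positive constant times $\varepsilon$, because $H(g_*)>0$. The speed is at most $C(\alpha+\beta)$, and $H_j$ decreases at rate at least $(\alpha+\beta)/C$, with $C$ independent of $\varepsilon$. So in finite time the flow reaches a point $g'$ with $H_j(g')\le0$. On the way it travels at most $C^2\max\{H_j(g(T)),0\}$. Thus $g'$ is as close to $g_*$ as we like.

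By A1, the integral curve of $V_H$ from $g'$ meets $\{H=0\}$ transversally near $\gamma(s)$. Up to that point it satisfies $H_i\le0$ for all $i\le j$. For $H_j$, this follows on a short initial interval from the derivative condition in A2. All the remaining inequalities follow by continuity from strict ones.

Along this curve the new vector field equals $\varepsilon\varphi'(H)V_H$. Hence the flow follows the curve and converges to its endpoint. The remaining conditions for resting there are open, and they hold at $\gamma(s)$. $\square$

We will also use the following standard fact. Adding a small enough multiple of a smooth objective changes a flow arbitrarily little on a given finite time interval.

### 4.2 Failure of the retraction theorem

**Theorem 4.2.** There are a tensor $v\in\mathbb C^5\otimes\mathbb C^6\otimes\mathbb C^6$, a smooth strictly convex objective $F\ge0$, and a circle of unit tensors $w_\theta$ $(\theta\in\mathbb R/2\pi\mathbb Z)$ such that:

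1. The $w_\theta$ are projectively distinct and lie in one $K$-orbit in $\overline{G\cdot v}$. Their common spectrum minimizes $F$ over $\Delta(v)$.
2. For each $N\ge1$, there are a flow line $y_N(t)$ in $G\cdot v$ and times $0=t_0\le t_1\le\cdots\le t_{N^2}$ with
$$\|y_N(t_l)-w_{l/N}\|\le1/N\qquad(0\le l\le N^2).$$

Thus $w_0$ is unstable, and flow lines starting near it have no common bound on their length. Moreover, let $X_c$ be the stratum containing $[v]$. No continuous map $X_c\to\mathbb P(\mathcal V)$ is constant on flow lines and fixes every $w_\theta$. Such a map would agree at $y_N(0)$ and $y_N(t_N)$, which tend to $w_0$ and $w_1$.

**The tensors.** Write the three factors as
$$(\mathbb C^2\otimes\mathbb C^2)\oplus\mathbb Ce,\qquad B_1\oplus B_2\oplus B_3\oplus B_4,\qquad C_1\oplus C_2\oplus C_3\oplus C_4 .$$
The dimensions of $(B_j,C_j)$ are $(2,1),(1,2),(2,2),(1,1)$ for $j=1,\dots,4$.

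For $j\le3$, let $T_j\in\mathbb C^2\otimes B_j\otimes C_j$ be a unit tensor with scalar marginals. We may take Bell states for $j=1,2$ and the GHZ state for $j=3$. Let $T_4\in e\otimes B_4\otimes C_4$ and $T_5\in e\otimes B_3\otimes C_1$ be unit tensors.

For a real $2\times3$ matrix $a$ with columns $a_j$, and $c_4,c_5\ge0$, put

$$y(a,c_4,c_5)=\sum_{j=1}^3a_j\otimes T_j+c_4T_4+c_5T_5. \tag{4.1}$$

For a unit tensor of this form, let $m_1,\dots,m_5$ be the squared norms of the five summands. We call $q:=m_5$ the *clock*. Any two summands lie in different blocks on at least two factors, so the marginals have no cross terms:
$$
\begin{aligned}
\mu_1&=(aa^\top\otimes I/2)\oplus(m_4+q),\\
\mu_2&=\tfrac{m_1}2I\oplus m_2\oplus\big(\tfrac{m_3}2I+q\Pi\big)\oplus m_4,\\
\mu_3&=(m_1+q)\oplus\tfrac{m_2}2I\oplus\tfrac{m_3}2I\oplus m_4 .
\end{aligned}
$$
Here $\Pi$ is a projection of rank one.

Let $\rho=36/89$ and $n^*=(2,2,1)^\top/3$. Choose $a^*$ with $a^*a^{*\top}=\rho I$ and $a^*n^*=0$. With $R_\theta$ the plane rotation, set
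$$w_\theta=y(R_\theta a^*,\sqrt{17/89},0),\qquad v=y(a^*,1,1).$$
If $aa^\top=\rho I$ and the unit vector $n$ spans $\ker a$, then $m_j=\rho(1-n_j^2)$ for $j\le3$. So $w_\theta$ has masses $(20,20,32,17,0)/89$. The table lists its marginal eigenvalues and defines a block-scalar tuple $\xi\in\mathcal H$.

| block | $\mathbb C^2\otimes\mathbb C^2$ | $e$ | $B_1$ | $B_2$ | $B_3$ | $B_4$ | $C_1$ | $C_2$ | $C_3$ | $C_4$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $89\,\mu(w_\theta)$ | 18 | 17 | 10 | 20 | 16 | 17 | 20 | 10 | 16 | 17 |
| $\xi$ | 0 | −2 | −2 | 2 | 0 | 1 | 2 | −2 | 0 | 1 |

We use three properties.

- On each factor, $\xi$ is a strictly increasing function of the eigenvalue.
- $\pi(\xi)$ annihilates all five summands of (4.1).
- For every $z\in\mathbb R^5$, there is a block-scalar tuple $Z$ such that $\pi(Z)$ multiplies the $j$-th summand by $z_j$. Indeed, put $z_5$ on $e$, put $z_1,z_2,z_3,z_4-z_5$ on $C_1,\dots,C_4$, then subtract $z_1$ on $e$ and add $z_1$ on $C_4$.

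Fix short disjoint intervals around the distinct eigenvalues in the table. Let $\mathcal Y$ consist of the unit tensors (4.1) in a small fixed neighborhood of the circle. We choose it so that all eigenvalues stay in their intervals and $\ker a$ is spanned by a positive vector.

Every member of $\mathcal Y$ with $q>0$ lies in $G\cdot v$. To see this, write $a=ba^*\operatorname{diag}(d)$ with $b\in GL_2(\mathbb R)$ and $d>0$, and use the third property to rescale the summands.

**Two kinds of objectives.** Given $z\in\mathbb R^5$, add a large multiple of $\xi$ to the tuple $Z$ above. Its entries then increase with the eigenvalues, and its action on (4.1) is unchanged. So there are smooth convex $\psi_i$ having these entries as constant slopes on the intervals. After adding a constant, we obtain a trace function $L_z$ with
$$L_z=\sum_jz_jm_j\quad\text{on }\mathcal Y.$$
Up to normalization, its flow multiplies the $j$-th summand by $e^{-tz_j/2}$.

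Next take the slopes $\xi$, but use $\psi_1'(x)=x-\rho/2$ on the interval around $18/89=\rho/2$. This gives a smooth objective $Q$ with
$$Q=\tfrac14\|aa^\top-\rho I\|_{\rm F}^2\quad\text{on }\mathcal Y.$$
Its flow preserves the form (4.1) and the singular vectors of $a$. Its stationary points in $\mathcal Y$ satisfy $aa^\top=\rho I$, since its gradient annihilates $T_4$. Hence, if $q=0$ and the flow starts close to the circle, $a$ converges to $\sqrt\rho\,(aa^\top)^{-1/2}a$.

We first produce the rotation with a sequence of different objectives.

**Lemma 4.3 (Pendulum).** Let $N\ge1$, and let $\mathcal U$ be an open neighborhood of the circle. There is a path in $\mathcal Y\cap\mathcal U\cap\{q=0\}$, consisting of finitely many arcs, such that:

1. The $j$-th arc is a flow line, run for a finite time $s_j>0$, of an objective $E_j$ that is $Q$ or some $L_z$.
2. At the end of this arc, $E_j>E_j(w_0)$.
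3. Beginning with the initial point, the vertices include, in order, points at distance less than $1/N$ from $w_{l/N}$ for $l=0,\dots,N^2$.

*Proof.* On the unit sphere of $\mathbb R^3$, the function
$$U(n)=-\sum_j(n^*_j)^2\log n_j^2$$
has a nondegenerate minimum at $n^*$. Take a small level curve around $n^*$, enclosing an area $A>0$.

The rows of a matrix $a$ with $aa^\top=\rho I$ and $an=0$ form a tangent frame at $n$. By Gauss–Bonnet, parallel transport once around the suitably oriented level curve sends $a$ to $R_Aa$. Start near $a^*$ and make many turns. If the level curve is small enough, the resulting path of tensors stays in $\mathcal Y\cap\mathcal U$ and passes the points required in (3).

Perturb this curve slightly in $C^1$ to a smooth inward spiral $n(s)$, $0\le s\le1$, with $\frac{d}{ds}U(n(s))<0$. The parallel frame along the spiral has the same properties.

Now divide $[0,1]$ into steps of size $h$. From a frame $a$ at $n(s)$, run $L_z$ for unit time, where
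$$z_j=2\log\frac{n_j(s+h)}{n_j(s)}\quad(j\le3),\qquad z_4=z_5=0 .$$
This moves the kernel to $n(s+h)$. At the end of this arc,
$$L_z-L_z(w_0)=\rho\sum_{j\le3}z_j\big((n_j^*)^2-n_j(s)^2\big)+O(h^2)=-\rho h\,\frac{d}{ds}U(n(s))+O(h^2),$$
which is positive for small $h$.

Then run $Q$ to its limit. We obtain a frame $a'=a+hb+O(h^2)$ at $n(s+h)$, where
$$b=Ma-a\operatorname{diag}(\dot n_j/n_j)$$
for a symmetric matrix $M$. Thus $ba^\top$ is symmetric. It is also antisymmetric, because $a'a'^\top=\rho I$. So $ba^\top=0$. Together with $bn=-a\dot n$, this gives $b=-a\dot nn^\top$, the equation of parallel transport.

Our two arcs therefore form a consistent one-step scheme for that equation. As $h\to0$, the frames converge uniformly to the parallel frame.

Fix a small $h$, discard the stationary $Q$-arcs, and stop the others at large finite times. All strict inequalities persist. At the end of each remaining $Q$-arc we have $Q>0=Q(w_0)$, since a stationary point is not reached in finite time. $\square$

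The clock now allows one objective to imitate the whole sequence.

**Lemma 4.4 (Clock).** For $N$ and $\mathcal U$ as above, there is a smooth objective $F_N\ge0$ that vanishes near $\mu(w_0)$ and has a flow line in $\mathcal Y\cap\mathcal U\cap G\cdot v$ satisfying Theorem 4.2(2) with strict inequalities.

*Proof.* Take the path of Lemma 4.3, with arcs $1,\dots,J$. Let $2\eta>0$ be the smallest slack in Lemma 4.3(2). Put $L=L_{(0,0,0,0,-1)}$, so that $L=-q$ on $\mathcal Y$.

Write points of $\mathcal Y$ as $\sqrt{1-q}\,\hat y+\sqrt q\,T_5$. The flow of $E_j+RL$ has the form

$$\frac{d\hat y}{dt}=W_j(\hat y,q),\qquad\frac{dq}{dt}=q(1-q)\big(R+b_j(\hat y,q)\big), \tag{4.2}$$

where $W_j$ and $b_j$ are smooth, bounded and independent of $R$.

We build a new path backward. Let $y_J$ have a small clock value $q_J>0$, with $\hat y$ equal to the endpoint of the old path. Given $y_j$ with clock value $q_j$, set
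$$R_j=\eta/q_j,\qquad H_j=E_j+R_jL-(E_j+R_jL)(y_j).$$
Obtain $y_{j-1}$ by running the $H_j$-flow backward from $y_j$ for time $s_j$.

If $q_J$ is small, (4.2) shows that $q$ increases along the whole path. So $0<q\le q_J$ throughout, and $R_j\ge\eta/q_J$ for all $j$. Since $W_j$ does not involve $R_j$, the new path converges uniformly to the old one as $q_J\to0$. In particular, for small $q_J$,

$$H_j(w_0)=E_j(w_0)-E_j(y_j)+\eta<0. \tag{4.3}$$

Along arc $j$, the function $H_j$ has negative derivative by (2.3), because $q$ moves. It vanishes at $y_j$.

Along any later arc $l>j$, we have $q\ge q_j$ and $\dot q\ge q_jR_l/2$. Therefore, for small $q_J$,

$$\frac{d}{dt}H_j\le C-(R_j-C)\dot q\le C-\tfrac14R_jq_jR_l=C-\tfrac14\eta R_l<0. \tag{4.4}$$

The constant $C$ depends only on $E_1,\dots,E_J$.

Choose $g_0$ with $[g_0\cdot v]=y_0$ and lift the path to $G$ by (2.2). By (4.4), every arc satisfies A1 and A2 with respect to the preceding functions.

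For $j\ge2$, move the initial point of arc $j$ slightly within $\{H_{j-1}=0\}$, and stop the arc at $\{H_j=0\}$. Then A1 and A2 persist, and the endpoint moves continuously. So we may choose small neighborhoods of the vertices, from the last to the first, such that an arc starting in one is admissible and ends in the next.

Now choose $\varepsilon_1,\dots,\varepsilon_J$ in turn by Lemma 4.1, each small enough to preserve the earlier visits. The flow of $F_N=\sum_j\varepsilon_j\varphi(H_j)$ visits these neighborhoods in order and stays close to the path. By (4.3), $F_N$ vanishes near $\mu(w_0)$. $\square$

In this construction $q_{j-1}$ is of order $q_j\exp(-\eta s_j/q_j)$. Each switch thus costs one more exponential in the initial smallness of the clock.

*Proof of Theorem 4.2.* Choose $\delta_N\downarrow0$, with $\delta_1$ small. Let $\Gamma_N\ge0$ be a smooth trace function with the following two properties:

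- Its derivatives $\psi_i'$ equal the entries of $\xi$ within $\delta_N$ of the corresponding eigenvalues.
- They are strictly increasing elsewhere and tend to $\pm\infty$ at $\pm\infty$.

Near the circle in $\mathcal Y$, the gradient of $\Gamma_N$ is $\xi$, which does not move the tensor. We construct
$$F=\sum_{N\ge1}(\lambda_NF_N+\lambda_N'\Gamma_N),\qquad\lambda_N,\lambda'_N>0,$$
term by term.

Suppose that the terms with index below $N$ are fixed. There is a neighborhood $\mathcal U$ of the circle such that they contribute nothing to (2.3) on $\mathcal Y\cap\mathcal U$. Take $F_N$ from Lemma 4.4 for this $\mathcal U$. For any $\lambda_N>0$, the flow line of that lemma, with time rescaled, is a flow line of the sum ending in $\lambda_NF_N$.

Choose $\lambda_N$, and then $\lambda_N'$, small enough that the following hold.

- The finitely many strict finite-time inequalities obtained so far persist.
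- Each new term has $C^N$-norm at most $2^{-N}$ on the ball of radius $N$ in $\mathcal H$.

The sum is a smooth objective, and (2) holds in the limit. It is strictly convex, because $\sum\lambda_N'\Gamma_N$ is a trace function whose derivatives $\psi_i'$ are strictly increasing.

It remains to check (1). The $w_\theta$ lie in one $K$-orbit and in $\overline{G\cdot v}$ by construction. They are projectively distinct because they share the nonzero $T_4$-component.

Finally, $\nabla F(\mu(w_0))=\lambda\xi$ for some $\lambda>0$, and $\langle\xi,\mu(w_0)\rangle=0$. Let $p=\operatorname{spec}\mu(h\cdot v)$ with $h\in G$. Since $e^{-t\xi/2}$ fixes $v$, Lemma 3.1(2) says that $t\sigma_p(\xi)$ is bounded below for $t\ge0$. Hence $\sigma_p(\xi)\ge0$, and (2.1) gives $F(w_0)\le F(p)$. $\square$

### 4.3 Failure of convergence for $x(t)^{1/2}\cdot v$

**Theorem 4.5.** There are a tensor $v\in\mathbb C^6\otimes\mathbb C^5\otimes\mathbb C^5$, a smooth objective $F\ge0$, and an initial point $g_0$ such that $x(t)^{1/2}\cdot v$ does not converge in $\mathbb P(\mathcal V)$.

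*Proof.* **The tensor.** With $T_1,T_2,T_3$ as above and $m$ a probability vector, put
$$y(m)=\sum_{j=1}^3\sqrt{m_j}\,e_j\otimes T_j .$$
The first factor is now $\mathbb C^3\otimes\mathbb C^2$. Let $\Omega$ be a small open convex neighborhood of $(5,5,8)/18$ in the simplex, and let $\Lambda=\{m\in\Omega:m_1=m_2\}$. Pick $m^0\in\Omega\setminus\Lambda$ and set
$$b=\begin{pmatrix}1&1&0\\0&1&0\\0&0&1\end{pmatrix},\qquad g_0=(b\otimes I,I,I),\qquad v=g_0^{-1}\cdot y(m^0).$$

The marginals of $y(m)$ are block-scalar, and so is the gradient of any smooth objective at them. Hence every flow from $g_0$ has $y(t)=y(m(t))$. The first component of $g(t)$ is $\operatorname{diag}(e^{-\alpha_j(t)/2})\,b\otimes I$, and the other two are positive diagonal.

The unitary polar factor of $g(t)$ is therefore a rotation of the $(e_1,e_2)$-plane. The tangent of its angle is, up to a fixed sign,
$$\frac{1}{1+e^{(\alpha_1-\alpha_2)/2}} .$$

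We will keep $m(t)$ in $\overline\Omega$, with $\alpha_1-\alpha_2\ge1$ and $\alpha_1-\alpha_2\le-1$ each at arbitrarily large times. This suffices. The masses can be read from $\operatorname{spec}\mu_2$, so they converge by Theorem 3.3. The polar factor has two distinct accumulation points, both fixing $e_3$. These give two projectively distinct accumulation points of $x(t)^{1/2}\cdot v$.

**The objectives.** On the second and third factors, the block eigenvalues are ordered as in the table. So we may again add a large multiple of the slopes $\xi$. In this way, any sum $\sum_jh_j(m_j)$ of functions that are smooth and convex near $\overline\Omega$ is realized on $\Omega$ by a trace function of these two factors.

For $r\in\Omega$, let $D_r$ realize $-\sum_jr_j\log m_j$. Its flow is $\dot m=r-m$, and it leaves the $\alpha_j$ unchanged.

Let $\Sigma(Y)$ be the sum of the four largest eigenvalues of $Y_1$. On $\Omega$ it equals $m_3+\max\{m_1,m_2\}$. Let $J_1$ be $\Sigma$ plus a trace function realizing $-m_1-m_3$. Then $J_1=0$ where $m_1\ge m_2$. Where $m_1>m_2$, its flow fixes $m$ and increases $\alpha_1-\alpha_2$ at unit rate. Define $J_2$ symmetrically.

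Convolving $\Sigma$ with a radial bump function of small support makes the $J_i$ smooth objectives. The change is uniformly small. It is also small in $C^2$ near any compact set on which $m_1\ne m_2$.

**The induction.** We add terms $\varepsilon\varphi(H)$ by Lemma 4.1, maintaining the following condition.

> The current sum rests at a point with masses $m\in\Omega\setminus\Lambda$, and some $r\in\Lambda$ satisfies $H_i(r)<0$ for all $i$.

It holds for the empty sum. Each $H_i$ is convex in $m$, because $\mu(y(m))$ is affine in $m$. So an arc moving straight toward a point where all $H_i<0$ satisfies A2. We alternate two steps, described here for $m_1>m_2$.

*Step 1.* Run $H=D_r+MJ_1-\text{const}$ for unit time, with the constant chosen so that $H$ vanishes at the end. Before smoothing, $m$ moves straight toward $r$ without reaching $\Lambda$, and $\alpha_1-\alpha_2$ grows by $M$. Choose $M>0$ so that it ends above $1$.

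We have $H(r)<0$, since $r$ is the unique minimizer of $D_r$ on $\Omega$ and $J_1(r)=0$. Admissibility and these strict inequalities survive a sufficiently fine smoothing. Apply Lemma 4.1.

*Step 2.* Let $m$ be the new resting masses. Choose $r'$ near $r$ with $r_1'<r'_2$, with $r_3'\ne m_3$, and with all $H_i(r')<0$. The $D_{r'}$-flow crosses $\Lambda$ at a point $m^\circ$ with $m_3^\circ\ne r_3'$. There, the derivative of $D_{r'}$ in the direction $(1,1,-2)$ is
$$2\Big(\frac{r_3'}{m_3^\circ}-\frac{1-r_3'}{1-m_3^\circ}\Big)\ne0 .$$
So some $r''\in\Lambda$ near $m^\circ$ has $D_{r'}(r'')<D_{r'}(m^\circ)$ and all $H_i(r'')<0$.

Stop the arc just after $m^\circ$, while $D_{r'}$ still exceeds $D_{r'}(r'')$. Apply Lemma 4.1 with $H=D_{r'}-\text{const}$. The inductive condition now holds with $r''$, on the side $m_1<m_2$. The next Step 1 uses $J_2$ and takes $\alpha_1-\alpha_2$ below $-1$.

After the $j$-th use of Step 1, record a time $t_j\ge j$ at which the desired strict inequality for $\alpha_1-\alpha_2$ holds. Choose all later coefficients small enough to preserve it and to make the series converge in $C^\infty$ on compact sets. The flow of each partial sum keeps $m$ in $\Omega$, so the limiting flow keeps it in $\overline\Omega$. The limiting flow has the required oscillation. $\square$

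Theorem 4.2 uses a different initial point for each $N$, and in Theorem 4.5 the curve $y(t)$ does converge. Neither example settles the following.

**Conjecture 4.6.** For every $C^1$ objective, each flow line $y(t)$ converges.

By Theorem 4.2, the convergence could not in general be locally uniform, even within a stratum.
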